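# Complete positivity beyond triangle-free graphs: matrix inequalities and a normal form for 5 × 5 matrices

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine all graphs $G$ for which the completely positive matrices with zeros outside $G$ are described by a linear matrix inequality without auxiliary variables. They are the graphs that contain neither the fan on five vertices nor a triangle whose vertices are joined by a tree in which they have pairwise distance at least three. For these graphs we give the inequality explicitly and obtain cuts from its eigenvectors. For all other graphs, no finite system of polynomial inequalities describes the cone. We then show that the doubly nonnegative $5\times5$ matrices that are not completely positive are exactly the matrices $T+TDT$, where $T$ is such a matrix with a triangle-free graph and $D$ is nonnegative and diagonal. The pair $(T,D)$ is unique and yields an extreme cut.

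**Keywords** Completely positive matrices · Copositive cuts · Linear matrix inequalities · Forbidden subgraphs

## 1 Introduction

Many hard quadratic and combinatorial problems are linear problems over the completely positive cone [5]. After solving the doubly nonnegative relaxation of such a problem, one wants to know whether the solution is completely positive, and to cut it off if it is not. Berman, Dür, Shaked-Monderer and Witzel [3] do both with one eigenvector computation when the graph of the solution is triangle-free. They rely on a theorem of Drew, Johnson and Loewy [9]: a symmetric nonnegative matrix with a triangle-free graph is completely positive if and only if its comparison matrix is positive semidefinite. The other classical criterion of this kind is due to Kogan and Berman [14]: if the graph has no odd cycle of length five or more, then double nonnegativity suffices.

In this paper we ask how far the triangle-free method reaches, and we give two answers.

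The first concerns matrices of any order. Both classical criteria are linear matrix inequalities in the entries of the matrix. In Theorem 3.1 we find all graphs that admit such a criterion, and describe them by forbidden subgraphs and by their structure. For every other graph the cone cannot even be defined by finitely many simultaneous polynomial inequalities. For the connected graphs that do admit a linear matrix inequality, we determine its smallest possible order (Theorem 3.6). These results concern descriptions without auxiliary variables. With auxiliary variables, every graph with no $K_5$ has a semidefinite description, obtained by summing over its cliques, whereas $K_5$ has none [4].

The second answer concerns order five, where by the first no such inequality exists. Theorem 4.1 shows that a quadratic substitution still reduces everything to the triangle-free case. Every doubly nonnegative $5\times5$ matrix that is not completely positive, even one without zero entries, is uniquely of the form $T+TDT$ described in the abstract. Conversely, no matrix of that form is completely positive. The extreme copositive matrix whose existence is shown in [3, Theorem 3.5] can then be computed from $T$ and $D$.

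Several earlier results are close to ours. Criteria for individual families of graphs were given, for example, by Barioli [2]. Shu [16] studied partial positive semidefinite matrices on graphs whose edges are thickened into chordal pieces, and described the extreme rays by sign patterns that are even on triangles. The sufficiency part of Theorem 3.1 is a completely positive counterpart of that work. In order five, Burer, Anstreicher and Dür [6] write a doubly nonnegative matrix that is not completely positive as an extreme such matrix plus a completely positive one. A sum of that kind may be completely positive, so this does not parametrize the difference of the two cones. Separation procedures that solve conic optimization problems appear in [7, 8], and Pfeffer and Samper [15] study the boundary of the $5\times5$ cone. We use Hildebrand's classification of the extreme copositive $5\times5$ matrices [12] and elementary Floquet theory, which Hildebrand applied to copositive matrices in [13].

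Section 2 collects some tools. Section 3 treats linear matrix inequalities and Sect. 4 the $5\times5$ case. In Sect. 5 we compare the resulting cuts with earlier ones on two examples.

We use the following notation. The symbols $e$, $e_i$, $E$ and $I$ stand for the all-ones vector, the $i$th unit vector, the all-ones matrix and the identity. We write $A\circ B$ for the Hadamard product, $\langle A,B\rangle$ for the trace inner product, and $A[J]$ for a principal submatrix. We abbreviate $zz^T$ to $z^{\otimes2}$. The relation $\ge$ is entrywise and $\succeq$ is the semidefinite order. The comparison matrix $M(X)$ of a nonnegative matrix $X$ is obtained by negating its off-diagonal entries. The doubly nonnegative and completely positive cones are $\mathcal D_n$ and $\mathcal{CP}_n$. For a graph $G$ on $\{1,\dots,n\}$, let $\mathcal S(G)$ be the space of symmetric matrices whose off-diagonal entries vanish outside the edges of $G$, and put
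$$\mathcal D(G)=\mathcal D_n\cap\mathcal S(G),\qquad \mathcal{CP}(G)=\mathcal{CP}_n\cap\mathcal S(G).$$
Interiors and boundaries of these cones are taken in $\mathcal S(G)$. Subgraphs need not be induced.

For $\theta\in\mathbb R^5$, let $H(\theta)$ be the symmetric matrix with unit diagonal and
$$H(\theta)_{j,j+1}=-\cos\theta_j,\qquad H(\theta)_{j,j+2}=\cos(\theta_j+\theta_{j+1}),$$
with indices modulo 5. Then $H=H(0)$ is the *Horn matrix*. For $\theta>0$ with $e^T\theta<\pi$ we get the *Hildebrand matrices*. All of these are extreme copositive. By [12], up to permutation and positive diagonal scaling, they are the only extreme copositive $5\times5$ matrices that are neither positive semidefinite nor nonnegative. By continuity, $H(\theta)$ is copositive whenever $\theta\ge0$ and $e^T\theta\le\pi$.

## 2 Preliminary observations

A *signing* of $G$ is a matrix $S\in\mathcal S(G)$ with unit diagonal and entries $\pm1$ on the edges. It is *even* if every triangle has an even number of negative edges. It is *admissible* if, in addition, every edge that lies in no triangle is negative. *Switching* replaces $S$ by $S\circ ss^T$ with $s\in\{\pm1\}^n$. This preserves evenness and the eigenvalues of $S\circ X$. A triangle-free graph has one admissible signing, and for it $S\circ X=M(X)$.

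**Proposition 2.1** *Let $S$ be an even signing of $G$, and let $v=s\circ u$ with $s\in\{\pm1\}^n$ and $u\ge0$. Define $A_{ij}=s_is_jS_{ij}$ if $ij$ is an edge, and $A_{ij}=1$ otherwise. Then $K=A\circ uu^T$ is copositive, and*
$$\langle K,X\rangle=v^T(S\circ X)v\quad\text{for all }X\in\mathcal S(G).$$
*In particular, $S\circ X\succeq0$ for every $X\in\mathcal{CP}(G)$.*

*Proof* Since $S\circ ss^T$ is even, the negative entries of $A$ form a triangle-free graph. A symmetric $\pm1$ matrix with unit diagonal and this property is copositive [10], and hence so is $K$. The identity holds term by term. □

Thus every negative eigenvalue of $S\circ X$ gives a cut.

The cone $\mathcal{CP}(G)$ is generated by the matrices $z^{\otimes2}$ with $z\ge0$ supported on a clique. Its dual cone in $\mathcal S(G)$ is therefore
$$\mathcal{CP}(G)^*=\{A\in\mathcal S(G): A[Q]\text{ is copositive for every clique }Q\}.$$
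A matrix $X\in\mathcal{CP}(G)$ is an interior point if and only if no nonzero $A\in\mathcal{CP}(G)^*$ is orthogonal to it. We will also use the standard fact that if $B$ is copositive and $z^TBz=0$ for some $z>0$, then $B\succeq0$ and $Bz=0$.

A set is called *basic* if it has the form $\{X: p_1(X)\ge0,\dots,p_l(X)\ge0\}$ with polynomials $p_i$. The next lemma adapts a classical argument for showing that a set is not basic (cf. [1]).

**Lemma 2.2** *Let $X(y)\in\mathcal S(G)$ depend polynomially on $y\in\mathbb R$. Suppose that*

- (a) *for infinitely many $y$, we have $X(y)+tI\in\mathcal{CP}(G)$ if and only if $t\ge0$;*
- (b) *for infinitely many $y$, the matrix $X(y)$ is an interior point of $\mathcal{CP}(G)$.*

*Then $\mathcal{CP}(G)$ is not basic.*

*Proof* Suppose that $p_1,\dots,p_l$ define $\mathcal{CP}(G)$. Discard those for which $p_i(X(y)+tI)$ vanishes identically, and write the others as
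$$p_i(X(y)+tI)=t^{k_i}r_i(y,t),\qquad r_i(y,0)\not\equiv0.$$
For all but finitely many $y$, every $r_i(y,0)$ is nonzero. For such a $y$, the $i$th polynomial changes sign at $t=0$ exactly when $k_i$ is odd. By (a) some $k_i$ is odd, and by (b) none is. □

## 3 Linear matrix inequalities

### 3.1 The characterization

The *fan* $F_5$ consists of a path on four vertices and a fifth vertex adjacent to all four. A *tethered triangle* is the union of a triangle and a tree that contains the three vertices of the triangle, at pairwise distance at least three in the tree. Such a graph has exactly one triangle.

A *book* consists of one or more triangles $abx_1,abx_2,\dots$ on a common edge $ab$. We call $ab$ its *base* and the $x_i$ its *tips*.

Consider the equivalence relation on the edges of $G$ that is generated by lying in a common triangle. The subgraph formed by an equivalence class is a *cluster*. Every cluster $C$ lies in one block of $G$. A vertex of $C$ is a *terminal* of $C$ if it is incident with an edge of that block which is not in $C$.

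**Theorem 3.1** *For a graph $G$ the following are equivalent:*

- (a) $\mathcal{CP}(G)=\{X\in\mathcal S(G): X\ge0,\ S\circ X\succeq0\text{ for every admissible signing }S\}$,
- (b) *$\mathcal{CP}(G)=\{X\in\mathcal S(G):L(X)\succeq0\}$ for some affine map $L$ into a space of symmetric matrices,*
- (c) *$\mathcal{CP}(G)$ is basic,*
- (d) *$G$ contains neither $F_5$ nor a tethered triangle,*
- (e) *every cluster of $G$ is an edge, a book or a $K_4$, and has at most two terminals.*

For example, (e) holds if we start from any triangle-free graph and replace any of its edges by books or copies of $K_4$, each attached at two of its vertices.

The implication (a) ⇒ (b) is clear, and (b) ⇒ (c) follows by taking principal minors. The next three subsections prove (c) ⇒ (d), (d) ⇒ (e) and (e) ⇒ (a).

### 3.2 The two obstructions

If $G'$ is a subgraph of $G$, then $\mathcal{CP}(G')$ is a linear section of $\mathcal{CP}(G)$. Linear sections of basic sets are basic, so the following proposition proves (c) ⇒ (d).

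**Proposition 3.2** *If $G$ is $F_5$ or a tethered triangle, then $\mathcal{CP}(G)$ is not basic.*

*Proof* We apply Lemma 2.2 in both cases.

Let $F_5$ be the cycle $1,2,3,4,5$ with the chords $13$ and $14$, and put
$$X(y)=\big[(e_1+e_2+e_3)^{\otimes2}+(e_3-ye_1)^{\otimes2}\big]+\big[(e_1+e_4+e_5)^{\otimes2}+(e_4-ye_1)^{\otimes2}\big]+(e_3+e_4)^{\otimes2}.$$
For $0<y<1$, each bracket is a doubly nonnegative matrix supported on a triangle, so $X(y)$ is completely positive. With $u=(1,1+y,y,y,1+y)^T$ we have
$$\langle H\circ uu^T,X(y)\rangle=(u_1-u_2+u_3)^2+(u_3-yu_1)^2+(u_1+u_4-u_5)^2+(u_4-yu_1)^2+(u_3-u_4)^2=0.$$
Since $H\circ uu^T$ has positive trace, condition (a) of the lemma holds for these $y$.

For $y<0$, all five vectors in $X(y)$ are nonnegative. Let $A\in\mathcal{CP}(G)^*$ be orthogonal to $X(y)$, and hence to each of the five terms. The three terms supported on $\{1,3,4\}$ add up to a positive definite matrix with positive entries. This is an interior point of $\mathcal{CP}_3$, so $A[\{1,3,4\}]=0$. The matrix $A[\{1,2,3\}]$ is positive semidefinite, has $e$ in its kernel, and has two zero diagonal entries. It is therefore zero, and so is $A[\{1,4,5\}]$. Hence $A=0$, and condition (b) holds.

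Now let $G$ be the union of the triangle $123$ and a tree $\Gamma$ as in the definition. Put
$$X(y)=(e_1+e_2+ye_3)^{\otimes2}+\sum_{ij\in E(\Gamma)}(e_i+e_j)^{\otimes2},$$
which is completely positive for $y>0$. For $0<y<2$ there are unit vectors $g_1,g_2,g_3\in\mathbb R^2$ with $g_1+g_2+yg_3=0$. Let $A\in\mathcal S(G)$ have unit diagonal, entries $-1$ on $\Gamma$, and the Gram matrix of these vectors on the triangle. Then $A$ is positive semidefinite on every clique, and $\langle A,X(y)\rangle=0$. This gives (a).

For $y>2$, let $A\in\mathcal{CP}(G)^*$ be orthogonal to $X(y)$. On every edge of $\Gamma$ we get $A_{ii}=A_{jj}=-A_{ij}$, so $A$ has constant diagonal. Moreover, $A[\{1,2,3\}]$ is the Gram matrix of vectors with $g_1+g_2+yg_3=0$. These vectors have equal length, which must be zero because $y>2$. So $A=0$, and (b) holds. □

### 3.3 The structure of the remaining graphs

**Lemma 3.3** *If $G$ contains no $F_5$, then every cluster is an edge, a book or a $K_4$.*

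*Proof* The assumption says that no neighbourhood contains a path on four vertices. Let $\{a,b,c,d\}$ be a clique. A triangle $abx$ with $x\notin\{c,d\}$ would give the path $x,b,c,d$ in the neighbourhood of $a$. Hence every $K_4$ is a cluster.

Any other cluster with at least two triangles has an edge $ab$ whose ends have common neighbours $x_1,\dots,x_k$ with $k\ge2$. These are pairwise nonadjacent, since $ab$ lies in no $K_4$. A triangle $ax_1y$ with $y\ne b$ would give the path $y,x_1,b,x_2$ in the neighbourhood of $a$. By symmetry, the cluster is the book with base $ab$. □

Clusters of these three kinds are induced subgraphs, since an edge between two tips would belong to the cluster. The next lemma completes the proof of (d) ⇒ (e).

**Lemma 3.4** *If a cluster $C$ is a book or a $K_4$ and has at least three terminals, then $G$ contains a tethered triangle.*

*Proof* Let $G'$ be the block containing $C$, with the edges of $C$ deleted. Any two vertices of $C$ have distance at least two in $G'$, because $C$ is induced. If they are adjacent in $C$, their distance in $G'$ is at least three, because every triangle on an edge of $C$ belongs to $C$.

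The block is 2-connected, so each component of $G'$ that has an edge contains at least two vertices of $C$. If some component contains three or more, a minimal subtree containing at least three contains exactly three. Otherwise there are two components containing exactly two each, and we join each pair by a path. We obtain either one tree meeting $C$ in three vertices, or two disjoint paths meeting $C$ only in their ends.

Up to symmetry, the possibilities for a book are listed below. If $C=K_4$, we name its vertices $a,b,x_1,x_2$ so that the first or the fourth row applies.

| Vertices of $C$ in the tree or in the two paths | Edges of $C$ to be added |
|---|---|
| $\{a,b,x_1\}$ | none |
| $\{a,x_1,x_2\}$ | $bx_2$ |
| $\{x_1,x_2,x_3\}$ | $ax_2,\ bx_3$ |
| $\{a,b\},\ \{x_1,x_2\}$ | $ax_2$ |
| $\{a,x_1\},\ \{b,x_2\}$ | $ax_2$ |
| $\{a,x_1\},\ \{x_2,x_3\}$ | $ax_2,\ bx_3$ |
| $\{x_1,x_2\},\ \{x_3,x_4\}$ | $ax_2,\ ax_3,\ bx_4$ |

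In each row, adding the listed edges produces a tree. By the two distance bounds, $a$, $b$ and $x_1$ have pairwise distance at least three in it. □

### 3.4 Cutting planes

Assume first that $G$ is 2-connected, satisfies (e), and has more than one cluster. Then each cluster $C$ has exactly two terminals $p,q$. Its other vertices form a set $J_C$ and belong to no other cluster.

Let $X\in\mathcal S(G)$ be nonnegative, with $X[J_C]\succ0$ for all $C$. Define
$$W^C=X[\{p,q\},J_C]\;X[J_C]^{-1}\,X[J_C,\{p,q\}],\qquad \gamma_C=X_{pq}-W^C_{pq},$$
where $W^C=0$ if $C$ is an edge. Let $Z$ be the matrix indexed by all terminals with
$$Z_{pp}=X_{pp}-\sum_{C\ni p}W^C_{pp},\qquad Z_{pq}=-\sum_{C\ni p,q}|\gamma_C|\quad(p\ne q).$$
Finally, in each cluster with $\gamma_C\ge0$ choose one terminal, and give the sign $-1$ to the edges of the cluster at that terminal. Give all other edges the sign $+1$. This defines an admissible signing $S_X$.

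**Theorem 3.5** *Under these assumptions the following are equivalent: $X\in\mathcal{CP}(G)$; $S_X\circ X\succeq0$; $Z\succeq0$.*

*Proof* The first condition implies the second by Proposition 2.1. Eliminate all the sets $J_C$ from $S_X\circ X$ by a Schur complement. Each cluster contributes $-\gamma_C$ to position $(p,q)$ if $\gamma_C\ge0$, and $\gamma_C$ otherwise. The Schur complement is therefore $Z$, and the last two conditions are equivalent.

Suppose that $Z\succeq0$. Its off-diagonal entries are nonpositive, so the Perron–Frobenius theorem, applied to each irreducible block, gives $y>0$ with $Zy\ge0$. Let $X^C$ be supported on the vertices of $C$ and agree there with $X$, except that
$$X^C_{pp}=W^C_{pp}+|\gamma_C|\frac{y_q}{y_p},\qquad X^C_{qq}=W^C_{qq}+|\gamma_C|\frac{y_p}{y_q}.$$
The Schur complement of $X[J_C]$ in $X^C$ has nonnegative diagonal and determinant zero. Hence $X^C$ is doubly nonnegative. As $C$ has no odd cycle of length five or more, $X^C$ is completely positive [14]. The remainder $X-\sum_CX^C$ is diagonal, with entries $(Zy)_p/y_p\ge0$ at the terminals and zero elsewhere. So $X$ is completely positive. □

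If $Z\not\succeq0$, take an eigenvector $y\ge0$ for its least eigenvalue. Extend it to a vector $v$ by minimizing $v^T(S_X\circ X)v$ over the remaining coordinates. The minimum is $y^TZy<0$, and Proposition 2.1 turns $v$ into a cut. When $G$ is triangle-free we have $Z=M(X)$, as in [3].

*Proof of (e) ⇒ (a)* One inclusion is Proposition 2.1. For the other, let $X\ge0$ satisfy all the inequalities. Since $\mathcal{CP}(G)$ is closed, we may add $\varepsilon I$ and assume that $S\circ X\succ0$ for every admissible $S$.

Every cluster $C$ has a vertex adjacent to all its other vertices. Hence an even signing has the form $S_{ij}=s_is_j$ on $C$, and it follows that $X[V(C)]\succ0$. If $G$ is a single cluster, then $X$ is completely positive by [14]. If $G$ is 2-connected with several clusters, Theorem 3.5 applies.

For the remaining graphs we use induction, and we may assume that $G$ is connected and has a cut vertex $v$. Write $G=G_1\cup G_2$, where $G_1$ and $G_2$ are smaller and share only $v$. Both satisfy (e), and the admissible signings of $G$ are the pairs $(S_1,S_2)$ of admissible signings of $G_1$ and $G_2$. Let $m_i(S_i)$ be the least value of the $(v,v)$ entry that makes $S_i\circ X[V(G_i)]$ positive semidefinite. By Schur complements, $X_{vv}>m_1(S_1)+m_2(S_2)$ for all pairs. So we can write $X_{vv}=c_1+c_2$ with $c_i>\max m_i(S_i)$. This splits $X$ into two matrices that satisfy the strict inequalities on $G_1$ and on $G_2$, and both are completely positive by induction. □

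This completes the proof of Theorem 3.1.

### 3.5 The smallest inequality

In (a) we need only one signing from each switching class. We now show that no other linear matrix inequality is smaller. As in [11], the lower bound comes from the degree of the boundary.

Let $c$ be the number of components of the spanning subgraph formed by the edges that lie in no triangle. Put
$$r=1-c+\sum_C(|V(C)|-1),$$
where the sum runs over the clusters that contain a triangle.

**Theorem 3.6** *Let $G$ be a connected graph with $n$ vertices and $m$ edges that satisfies the conditions of Theorem 3.1. Then the least possible order of $L$ in (b) is $m+2^rn$.*

*Proof* A cluster containing a triangle has $2^{|V(C)|-1}$ even signings, and these can be chosen independently. There are $2^c$ vectors $s$ whose switching preserves admissibility, and only $\pm e$ fix a signing. So the admissible signings fall into $2^r$ switching classes, and (a) gives an inequality of order $m+2^rn$.

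Conversely, let $L$ be as in (b). The kernel of $L(X)$ is the same at all interior points, and hence lies in the kernel of every $L(X)$. Restrict $L$ to its orthogonal complement. Then $f=\det L$ is a nonzero polynomial that vanishes on the boundary, and its degree is at most the order of $L$. Diagonally dominant matrices show that the boundary contains an open piece of the hyperplane $X_{ij}=0$ for every edge $ij$. So these $m$ variables divide $f$. It remains to show that the $2^r$ polynomials $\det(S\circ X)$ are irreducible, are pairwise nonproportional, and divide $f$.

The polynomial $\det(S\circ X)$ is affine in each diagonal variable, and the product of these variables has coefficient one. A nontrivial factorization would therefore split the diagonal variables into two nonempty sets. Choose an edge $ij$ between the two sets. Set $X_{ij}=1$, all other off-diagonal entries to $0$, and all diagonal entries except $X_{ii},X_{jj}$ to $1$. This would write $X_{ii}X_{jj}-1$ as a function of $X_{ii}$ times a function of $X_{jj}$, which is impossible.

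Next fix an admissible $S$. We can switch it to an admissible signing in which every positive edge $ij$ lies in a triangle $ijk$ with two negative edges. Indeed, the blocks can be switched independently. On a cluster we have $S_{ij}=s_is_j$, and switching within its block lets us choose $s$ freely at its nonterminal vertices without affecting the other clusters. On a $K_4$, make $s$ nonconstant. On a book, make $s_a\ne s_b$ if possible. Otherwise $a$ and $b$ are terminals of equal sign, and we give all tips the opposite sign.

The negative edges now form a connected spanning subgraph. Put
$$X^0=\sum_{ij\text{ negative}}(e_i+e_j)^{\otimes2}+\sum_{ij\text{ positive}}(e_i+e_j+2e_k)^{\otimes2},$$
with $k=k(i,j)$ as above. This matrix is positive on all edges, and $(S\circ X^0)e=0$.

For any even signing $S'$, the Hadamard product of $S'$ with each term of $X^0$ is positive semidefinite. A nonzero kernel vector $v$ of $S'\circ X^0$ therefore satisfies $v_i=-S'_{ij}v_j$ on the negative edges of $S$. So $v$ is unique up to a factor and can be taken in $\{\pm1\}^n$. Then $S'=S\circ vv^T$ on the negative edges, and by evenness on all edges.

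Consequently, $S\circ X^0$ has rank $n-1$, while $S'\circ X^0\succ0$ for all other switching classes. In particular, the determinants are pairwise nonproportional. By (a), the boundary near $X^0$ is the smooth real hypersurface $\det(S\circ X)=0$. Hence this irreducible polynomial divides $f$. □

For example, take $k$ copies of the cycle $1,2,3,4,5$ with the chord $13$, and identify their vertices $4$. Then $n=4k+1$ and $r=k$, so the smallest inequality has order $6k+2^k(4k+1)$.

## 4 The 5 × 5 case

Let $\mathcal T$ be the set of matrices in $\mathcal D_5\setminus\mathcal{CP}_5$ with a triangle-free graph. By [9, 14], these are the doubly nonnegative matrices $T$ whose graph is a 5-cycle and for which $M(T)\not\succeq0$.

**Theorem 4.1** *A matrix $X$ belongs to $\mathcal D_5\setminus\mathcal{CP}_5$ if and only if*
$$X=T+TDT\tag{1}$$
*for some $T\in\mathcal T$ and some nonnegative diagonal matrix $D$. The pair $(T,D)$ is uniquely determined by $X$.*

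After some preparation, we prove the "if" part in Sect. 4.2, the "only if" part in Sect. 4.3, and uniqueness in Sect. 4.4.

### 4.1 A family of Hermitian matrices

Indices of matrices, and of the vectors $u$ and $\theta$, are read modulo 5. For $0\le\Theta\le\pi$, let $V_\Theta$ be the space of complex sequences $(w_j)_{j\in\mathbb Z}$ with $w_{j+5}=\mathrm e^{\mathrm i\Theta}w_j$, with coordinates $w_1,\dots,w_5$. A real symmetric $5\times5$ matrix $X$ defines a Hermitian matrix $X_\Theta$ on $V_\Theta$ by
$$(X_\Theta w)_j=\sum_{k=j-2}^{j+2}(-1)^{k-j}X_{jk}w_k.$$
Then $X_0=H\circ X$. The substitution $w_j=(-1)^jv_j$ shows that $X_\pi$ is similar to $X$.

For $u\ge0$ and $\theta\ge0$ with $e^T\theta=\Theta$, define $w=w(u,\theta)\in V_\Theta$ by $w_j=u_j\mathrm e^{\mathrm i\eta_j}$, where $\eta_1=0$ and $\eta_{j+1}=\eta_j+\theta_j$. Then
$$w^*X_\Theta w=\langle H(\theta)\circ uu^T,X\rangle.\tag{2}$$

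Let $C_5$ be the cycle $1,2,3,4,5$. For $T\in\mathcal S(C_5)$ write $t_j=T_{j,j+1}$ and $p(T)=t_1t_2t_3t_4t_5$. The matrix $T_\Theta$ is tridiagonal with off-diagonal entries $-t_j$, apart from the entry $-t_5\mathrm e^{-\mathrm i\Theta}$ in position $(1,5)$ and its conjugate. For diagonal $D$, direct computation gives
$$(TDT)_\Theta=T_\Theta DT_\Theta,\tag{3}$$
$$\det T_\Theta=\det T-2p(T)(1+\cos\Theta),\tag{4}$$
$$\operatorname{Im}(\operatorname{adj}T_\Theta)_{12}=-t_2t_3t_4t_5\sin\Theta.\tag{5}$$

For $u>0$ and $\theta>0$ with $e^T\theta<\pi$, define $R=R(u,\theta)\in\mathcal S(C_5)$ by
$$R_{j,j+1}=\frac1{u_ju_{j+1}\sin\theta_j},\qquad R_{jj}=\frac{\cot\theta_{j-1}+\cot\theta_j}{u_j^2}.$$
Its columns are the known zeros of $H(\theta)\circ uu^T$ (see [12, 15]), scaled so that they form a symmetric matrix.

**Lemma 4.2** *Let $u>0$, $\theta>0$, $\Theta=e^T\theta<\pi$ and $w=w(u,\theta)$.*

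- (a) *The matrix $R$ is nonnegative and positive definite, and $R_\Theta w=0$.*
- (b) *If $X$ is symmetric and nonnegative and $X_\Theta w=0$, then $X=\mu R+RD'R$ with $\mu\in\mathbb R$ and a nonnegative diagonal matrix $D'$.*

*Proof* For $Y\in\mathcal S(C_5)$, the equation $\bar w_j(Y_\Theta w)_j=0$ reads
$$Y_{jj}u_j^2=Y_{j-1,j}u_{j-1}u_j\mathrm e^{-\mathrm i\theta_{j-1}}+Y_{j,j+1}u_ju_{j+1}\mathrm e^{\mathrm i\theta_j}.\tag{6}$$
The imaginary parts say that $Y_{j,j+1}u_ju_{j+1}\sin\theta_j$ does not depend on $j$. The real parts then determine the diagonal. So $Y_\Theta w=0$ if and only if $Y$ is a multiple of $R$.

(a) The diagonal of $R$ is positive because $\theta_{j-1}+\theta_j<\pi$. The numbers $y_j=\operatorname{Im}w_j$ satisfy the same real recurrence as the $w_j$, with $y_1=0$ and $y_2,\dots,y_6>0$. Hence $M(R)[\{2,3,4,5\}]$ maps the positive vector $(y_2,\dots,y_5)^T$ to $(0,0,0,R_{51}y_6)^T$. This matrix is irreducible with nonpositive off-diagonal entries, so it is positive definite. Its graph is a path, so it is similar to $R[\{2,3,4,5\}]$. Finally, (4) gives $\det R=2p(R)(1+\cos\Theta)>0$. Thus $R\succ0$.

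(b) Put $D'_{jj}=X_{j-1,j+1}/(R_{j-1,j}R_{j,j+1})$. Then $Y=X-RD'R$ lies in $\mathcal S(C_5)$, and $Y_\Theta w=0$ by (3). So $Y$ is a multiple of $R$. □

The next lemma takes the place of the Perron–Frobenius theorem.

**Lemma 4.3** *Let $T\in\mathcal S(C_5)$ have all $t_j>0$, and let $0<\Theta<\pi$. Then the least eigenvalue of $T_\Theta$ is simple and has an eigenvector $w(u,\theta)$ with $u>0$, $\theta>0$ and $e^T\theta=\Theta$.*

*Proof* After adding a multiple of $I$, we may assume that the least eigenvalue is zero. It is simple by (5). Take a kernel vector with moduli $u_j$ and phase increments $\alpha_j\in(-\pi,\pi]$. The phases of zero entries can be chosen so that $\sum_{j=1}^5\alpha_j\equiv\Theta\pmod{2\pi}$. Then $\sum|\alpha_j|\ge\Theta$, so there is $\theta$ with $0\le\theta_j\le|\alpha_j|$ and $e^T\theta=\Theta$. Replacing $\alpha$ by $\theta$ does not increase the value
$$\sum_jT_{jj}u_j^2-2\sum_jt_ju_ju_{j+1}\cos\alpha_j$$
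of the Hermitian form. Hence $w=w(u,\theta)$ is also a kernel vector.

If $u_j=0$, then $t_{j-1}w_{j-1}+t_jw_{j+1}=0$. The two phases differ by $\theta_{j-1}+\theta_j<\pi$, so both terms vanish, and the recurrence gives $w=0$. Thus $u>0$. By (6), the number $t_ju_ju_{j+1}\sin\theta_j$ does not depend on $j$. It is positive for some $j$, so $\theta>0$. □

Let $T\in\mathcal T$ have the graph $C_5$. The least eigenvalue of $T_\Theta$ is negative at $\Theta=0$ and nonnegative at $\Theta=\pi$. By (4) it vanishes at exactly one point $\Theta_T\in(0,\pi]$, given by
$$\cos\Theta_T=\frac{\det T}{2p(T)}-1.\tag{7}$$
It is negative for $\Theta<\Theta_T$ and positive for $\Theta>\Theta_T$.

### 4.2 Separating a matrix of the form (1)

A matrix of the form (1) is clearly doubly nonnegative. The following theorem shows that it is not completely positive, however large $D$ is.

**Theorem 4.4** *Let $X$ be as in (1), where $T$ has the graph $C_5$. Choose $\lambda>0$ such that $M(T)+\lambda I\not\succeq0$ and $\lambda D_{jj}<1$ for all $j$, and put $\Theta=\Theta_{T+\lambda I}$. Then $0<\Theta<\pi$, the kernel of $(T+\lambda I)_\Theta$ is spanned by a vector $w(u,\theta)$ with $u>0$ and $\theta>0$, and*
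$$K=H(\theta)\circ uu^T$$
*is an extreme copositive matrix with $\langle K,X\rangle<0$.*

*Proof* The matrix $T+\lambda I$ is a nonsingular member of $\mathcal T$, so $0<\Theta<\pi$ by (7). Lemma 4.3 provides $w=w(u,\theta)$, and $K$ is a scaled Hildebrand matrix. Since $T_\Theta w=-\lambda w$, equations (2) and (3) give
$$\langle K,X\rangle=w^*(T_\Theta+T_\Theta DT_\Theta)w=-\lambda\sum_j(1-\lambda D_{jj})u_j^2<0.\qquad\square$$

### 4.3 Existence of the representation

Let $X\in\mathcal D_5\setminus\mathcal{CP}_5$. Assume first that $X$ is positive definite and has positive entries. Consider
$$F(u,\theta)=\langle H(\theta)\circ uu^T,X\rangle$$
on the compact set given by $u\ge0$, $\|u\|=1$, $\theta\ge0$ and $e^T\theta\le\pi$. By [12], after a permutation of $X$, the function $F$ takes a negative value. By continuity it does so at a point with $\theta>0$.

Among the points with $F\le0$, choose $(u,\theta)$ so that $\Theta=e^T\theta$ is maximal. Then $\Theta>0$. Also $\Theta<\pi$, by (2) and $X_\pi\succ0$. The $4\times4$ principal submatrices of $X$ are interior points of $\mathcal D_4=\mathcal{CP}_4$. So $F$ is positive whenever its first argument has a zero entry, and hence $u>0$. By maximality and continuity,
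$$F(u,\theta)=0,\qquad F(u',\theta')\ge0\ \text{ whenever } e^T\theta'\ge\Theta.\tag{8}$$
In particular, for every $j$,
$$0\le\frac12\frac{\partial F}{\partial\theta_j}=X_{j,j+1}u_ju_{j+1}\sin\theta_j-X_{j-1,j+1}u_{j-1}u_{j+1}\sin(\theta_{j-1}+\theta_j)-X_{j,j+2}u_ju_{j+2}\sin(\theta_j+\theta_{j+1}).\tag{9}$$
If $\theta$ had a zero entry, there would be a $j$ with $\theta_j=0<\theta_{j+1}$, and the right-hand side of (9) would be negative. So $\theta>0$.

Every vector of $V_\Theta$ near $w=w(u,\theta)$ is therefore a complex multiple of some $w(u',\theta')$ with $e^T\theta'=\Theta$. By (2) and (8), the Hermitian form of $X_\Theta$ has a local minimum at $w$, so $X_\Theta w=0$. Lemma 4.2 now gives
$$X=\mu R+RD'R.$$
Keep $u$, $R$ and $D'$ fixed. The function $\theta'\mapsto\langle H(\theta')\circ uu^T,RD'R\rangle$ is nonnegative near $\theta$ and vanishes at $\theta$, so its gradient there is zero. Hence
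$$\frac{\partial F}{\partial\theta_j}=2\mu R_{j,j+1}u_ju_{j+1}\sin\theta_j=2\mu,$$
and $\mu\ge0$ by (9).

The matrix $RD'R$ is completely positive and $X$ is not. Therefore $\mu>0$, and $T=\mu R$ is not completely positive. By Lemma 4.2(a) we have $T\in\mathcal T$, and (1) holds with $D=D'/\mu^2$.

For a general $X\in\mathcal D_5\setminus\mathcal{CP}_5$, the case just treated applies to $X^{(k)}=X+(I+E)/k$ for large $k$. Write
$$X^{(k)}=T^{(k)}+T^{(k)}D^{(k)}T^{(k)}.$$
Since $0\preceq T^{(k)}\preceq X^{(k)}$, we can pass to a subsequence in which the $T^{(k)}$ have the same graph and converge to some $T\in\mathcal D_5$. The difference $X-T$ is a limit of completely positive matrices, so $T\notin\mathcal{CP}_5$. Thus $T\in\mathcal T$, and in particular its diagonal is positive. The inequalities $D^{(k)}_{jj}(T^{(k)}_{jj})^2\le X^{(k)}_{jj}$ show that the $D^{(k)}$ are bounded. A further subsequence gives (1). □

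### 4.4 Uniqueness of the representation

Let (1) hold, with the vertices numbered so that $T$ has the graph $C_5$. Put $\tau_j=T_{jj}$, $d_j=D_{jj}$ and $a_j=d_j\tau_j$. Then
$$\begin{aligned}
X_{j,j+1}&=t_j(1+a_j+a_{j+1}),\\
X_{j-1,j+1}&=t_{j-1}d_jt_j,\\
X_{jj}&=\tau_j+d_j\tau_j^2+d_{j-1}t_{j-1}^2+d_{j+1}t_j^2.
\end{aligned}\tag{10}$$

*The cycle is determined by $X$.* From (10) and $t_j^2\le\tau_j\tau_{j+1}$ we get
$$X_{j-1,j}X_{j,j+1}-X_{jj}X_{j-1,j+1}\ge t_{j-1}t_j(1+a_{j-1}+a_j+a_{j+1}+a_{j-1}a_{j+1})>0.$$
Give each pair $ik$ the weight $X_{ik}/\sqrt{X_{ii}X_{kk}}\in[0,1]$. The inequality shows that every chord of the cycle is strictly lighter than the two cycle edges with which it forms a triangle.

Suppose that two representations had different cycles. Take a heaviest edge among those that lie in exactly one of them, say in the first. It is a chord of the second cycle, so it forms a triangle with two heavier edges of the second cycle. By the choice of the edge, these two also lie in the first cycle. This is impossible, since a 5-cycle contains no triangle.

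*The angle $\Theta_T$ is determined by $X$.* By (3), $X_\Theta\succeq0$ for $\Theta\ge\Theta_T$. For $\Theta$ slightly below $\Theta_T$, the matrix $T_\Theta$ has a small negative eigenvalue $-\lambda$. A unit eigenvector $w$ gives $w^*X_\Theta w=-\lambda+\lambda^2w^*Dw<0$. Hence
$$\Theta_T=\sup\{\Theta\in[0,\pi]:X_\Theta\not\succeq0\}.$$

*The entries are determined by $X$.* The matrix $I+DT_\Theta$ is invertible at $\Theta_T$, because a product of two positive semidefinite matrices has nonnegative eigenvalues. Therefore
$$T_\Theta^{-1}-X_\Theta^{-1}=(I+DT_\Theta)^{-1}D$$
stays bounded as $\Theta\uparrow\Theta_T$. By (4) and (5),
$$\operatorname{Im}(T_\Theta^{-1})_{12}=\frac{g(\Theta)}{2t_1},\qquad g(\Theta)=\frac{\sin\Theta}{\cos\Theta-\cos\Theta_T}.$$
Here $g(\Theta)\to\infty$ as $\Theta\uparrow\Theta_T$, also when $\Theta_T=\pi$. It follows that
$$\frac1{2t_1}=\lim_{\Theta\uparrow\Theta_T}\frac{\operatorname{Im}(X_\Theta^{-1})_{12}}{g(\Theta)}.$$
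So $X$ determines $t_1$, and by cyclic symmetry every $t_j$. The second line of (10) then determines $d_j$. The third line is strictly increasing in $\tau_j\ge0$ and determines $\tau_j$. This completes the proof of Theorem 4.1. □

Both terms in (1) are positive semidefinite, so $X$ and $T$ have the same kernel. For nonsingular $X$, the proof also shows how to find $T$. For the correct one among the twelve 5-cycles, $\Theta_T$ is the largest zero in $[0,\pi]$ of $\det X_\Theta$, which has degree at most two in $\cos\Theta$. The kernel of $X_{\Theta_T}$ is that of $T_{\Theta_T}$, so it is spanned by a vector $w(u,\theta)$. Lemma 4.2 then gives $T=\mu R(u,\theta)$.

## 5 Examples and comparison with other cuts

A cut for a principal submatrix, padded with zeros, is a cut for the whole matrix [3, Proposition 3.2]. Both constructions can therefore be applied to submatrices of the solution of a relaxation. We give two exact examples in which the triangle-free procedure of [3] finds no cut. We have not carried out numerical experiments.

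### 5.1 A cycle with a chord

Let $G$ be $C_5$ with the chord $13$. There are two switching classes of admissible signings, and Theorem 3.1 gives
$$\mathcal{CP}(G)=\{X\in\mathcal D(G):H\circ X\succeq0\}.$$
Consider the doubly nonnegative matrix
$$X=\begin{pmatrix}14&18&9&0&3\\18&30&18&0&0\\9&18&14&3&0\\0&0&3&5&3\\3&0&0&3&5\end{pmatrix}.$$
Its principal submatrices with a triangle-free graph have order at most four, so they are completely positive. In Theorem 3.5 the triangle has the terminals $1$ and $3$, and $\gamma_C=-9/5$. We find $e^TZe=-26/5$. Extending the vector $5e$ to vertex $2$ gives the cut $H\circ uu^T$ with $u=(5,6,5,5,5)^T$, whose value at $X$ is $-130$.

### 5.2 A matrix without zero entries

Let $A_1$ and $A_2$ be the adjacency matrices of $C_5$ and of its complement. The matrix $T=5I+3A_1$ is positive definite. Its comparison matrix has the eigenvalue $-1$ and four positive eigenvalues, so $T\in\mathcal T$. With $D=2I$ we get
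$$X=T+2T^2=91I+63A_1+18A_2.$$
This matrix has no zero entry, as the construction in [8] requires, and it is not extreme in $\mathcal D_5$, as the construction in [6] requires.

No permuted and scaled Horn matrix separates $X$. Indeed, by Sect. 4.3 such a cut would produce a representation (1) on the cycle of its negative entries. By uniqueness this cycle is $C_5$. But $H\circ X=M(T)+2M(T)^2$ is positive definite.

Theorem 4.4 with $\lambda=1/4$ gives $u=e$ and $\cos\theta_j=7/8$ for all $j$. Up to a positive factor, the resulting extreme cut is
$$K=32I-28A_1+17A_2,\qquad\langle K,X\rangle=-20.$$
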